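# The rate of convergence of Bregman proximal methods: two short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two theorems of Azizian, Iutzeler, Malick and Mertikopoulos on the last iterate of Bregman proximal methods in non-monotone variational inequalities. The first theorem expresses the local rate through the Legendre exponent. We derive it from one descent inequality, which covers mirror descent, mirror-prox and their optimistic variants at once. The second gives faster rates along the sharp directions of a polyhedron. We derive it by testing the optimality conditions against a single vertex, with no separation lemma and no induction over constraints. The proofs also allow larger step-sizes and remove a factor of $1/2$ from the exponent of the entropic rate.

## 1. Introduction

Bregman proximal methods replace the Euclidean projection of a first-order algorithm with a step adapted to the feasible region. The best-known examples are mirror descent [6], mirror-prox [5] and optimistic mirror descent [9, 10]. All three apply to the variational inequality

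$$
\text{find } x^*\in\mathcal X \text{ such that } \langle g(x^*),x-x^*\rangle\ge 0 \text{ for all } x\in\mathcal X. \tag{VI}
$$

Azizian, Iutzeler, Malick and Mertikopoulos [2] determined how fast these methods approach a solution that satisfies a second-order sufficient condition. Their Theorem 1 gives a geometric rate when the Legendre exponent $\beta$ of the regularizer is zero, and a rate $\mathcal O(t^{1-1/\beta})$ when $0<\beta<1$. Their Theorem 2 shows that, on a polyhedron, coordinates with a positive multiplier vanish faster.

**Our contributions.** We reprove both theorems in full, with constants at least as good as the original ones. Only elementary facts about convex sets and functions are used without proof.

The proof of the first theorem in [2] passes through six intermediate statements and quotes four more. Its energy function involves differences of oracle signals, which need a recursion of their own, the non-expansiveness of the prox-mapping, and a separate treatment of the first iteration. Our proof uses the basic prox inequality, a continuity lemma and one descent inequality. A single induction then gives both stability and the recursion behind the two rates.

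The larger saving is in the second theorem. The proof in [2] derives a separation lemma from Motzkin's theorem of the alternative. It then enlarges a set of controlled coordinates by induction, once for steep regularizers and once for the others. We instead write the iterate as a convex combination of vertices and pick the vertex that contributes most to the coordinate under study. This vertex supplies the test direction in both cases.

The closest earlier work is [2], and we know of no other proof of its theorems in this generality. From it we keep two ideas: completing the oracle signal with a multiple of $g(x^*)$, and telescoping the optimality conditions along a feasible direction. Our descent inequality adapts Popov's argument [9], whose Bregman form is due to Semenov [12]; see Orabona [7, §§4–5] for a recent account. Wei et al. [14] use a similar energy to obtain last-iterate rates, and the solution of the scalar recursion is classical [8, p. 46]. The vertex decomposition is inspired by Weed's analysis of entropically penalized linear programs [13]. The finite-time case follows the usual reasoning for identifying active constraints [3].

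## 2. Problem setup and preliminaries

Let $\mathcal V$ be a finite-dimensional real space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $\mathcal X\subseteq\mathcal V$ be closed and convex. We exclude the trivial case where $\mathcal X$ is a single point.

### 2.1. Blanket assumptions

We fix a solution $x^*$ of (VI) and assume that $g\colon\mathcal X\to\mathcal V^*$ satisfies, for some $L,\mu>0$,

$$
\|g(x')-g(x)\|_*\le L\|x'-x\| \quad\text{for all } x,x'\in\mathcal X, \tag{LC}
$$

$$
\langle g(x)-g(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2 \quad\text{for all } x\in\mathcal X \text{ near } x^*. \tag{SOS}
$$

Together these conditions force $\mu\le L$.

### 2.2. Bregman proximal methods

A *Bregman regularizer* is a proper, lower semicontinuous, strictly convex function $h$ with $\operatorname{dom}h=\mathcal X$. It is required to be strongly convex on compact subsets of $\mathcal X$, and $\partial h$ must admit a continuous selection $\nabla h$ on $\mathcal X_h:=\operatorname{dom}\partial h$. As in [2], $h$ is normalized to be $1$-strongly convex near $x^*$.

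For $x\in\mathcal X_h$, the associated divergence and prox-mapping are

$$
D(x',x)=h(x')-h(x)-\langle\nabla h(x),x'-x\rangle,
\qquad
P_x(v)=\operatorname*{arg\,min}_{x'\in\mathcal X}\{\langle v,x-x'\rangle+D(x',x)\}.
$$

Again as in [2], the minimum is assumed to be attained whenever $P$ is used.

Starting from $x_1=x_{1/2}\in\mathcal X_h$, the methods under study iterate

$$
x_{t+1/2}=P_{x_t}(-\gamma g_t),\qquad x_{t+1}=P_{x_t}\bigl(-\gamma g(x_{t+1/2})\bigr), \tag{BPM}
$$

where $\gamma>0$ and $g_t=a\,g(x_t)+b\,g(x_{t-1/2})$. Setting $c=1-a-b$, the conditions of [2] on the weights read

$$
a,b,c\ge0\qquad\text{and}\qquad bc=0.
$$

Mirror-prox, optimistic mirror descent and mirror descent correspond to $a=1$, $b=1$ and $c=1$ respectively.

We will use the following standard fact (cf. [4]), proved in Appendix A.

**Lemma 1.** *Let $x\in\mathcal X_h$ and $x^+=P_x(-v)$. Then $x^+\in\mathcal X_h$ and, for all $x'\in\mathcal X$,*

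$$
\langle\nabla h(x^+)-\nabla h(x)+v,\;x'-x^+\rangle\ge0, \tag{1}
$$

*or, equivalently,*

$$
D(x',x^+)+D(x^+,x)\le D(x',x)+\langle v,x'-x^+\rangle. \tag{2}
$$

## 3. Motivating examples

Two examples from [2] show the mechanisms behind the proofs. Take $\mathcal X=[0,\infty)$, $h(x)=x\log x$ and $g(x)=x+\nu$ with $\nu\ge0$. Then $x^*=0$ and $D(x^*,x)=x$. Mirror descent reads $x_{t+1}=x_te^{-\gamma(x_t+\nu)}$, so $x_t$ decreases to $0$.

**Example 1** (Flat solution). If $\nu=0$, then $1/x_{t+1}=1/x_t+\gamma+o(1)$, so $x_t\sim1/(\gamma t)$. Here a negative power of the divergence grows linearly. Section 4 proves the same in general, after a small correction to the divergence.

**Example 2** (Sharp solution). If $\nu>0$, then $\log x_t=-\gamma\nu t+o(t)$. Here it is $h'(x_t)$ that moves linearly. Section 5 recovers this one-dimensional calculation on any polyhedron.

## 4. The Legendre exponent and the general rate

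### 4.1. The Legendre exponent

We assume that, for some $\beta\in[0,1)$ and $K>0$,

$$
D(x^*,x)\le\tfrac K2\|x-x^*\|^{2(1-\beta)}\quad\text{for all } x\in\mathcal X_h \text{ near } x^*. \tag{3}
$$

The least such $\beta$, when it exists, is the *Legendre exponent* of $h$ at $x^*$ [1, 2]. We will not need $\beta$ to be minimal.

Fix a ball $\mathcal U=\{x\in\mathcal X:\|x-x^*\|\le R\}$ on which (SOS) and (3) hold and $h$ is $1$-strongly convex, meaning that

$$
D(x',x)\ge\tfrac12\|x'-x\|^2\quad\text{for all } x'\in\mathcal U,\ x\in\mathcal U\cap\mathcal X_h. \tag{4}
$$

Comparing (3) and (4) shows that $K\ge1$ when $\beta=0$. We write $\alpha=\beta/(1-\beta)$ and $D_t=D(x^*,x_t)$.

### 4.2. Convergence rate analysis

**Theorem 1.** *Suppose that*

$$
\gamma\le\frac1{3L}\qquad\text{and}\qquad\gamma c^2\le\frac{\mu}{2L^2}. \tag{5}
$$

*If $x_1$ is close enough to $x^*$, then $x_t\to x^*$, $x_{t+1/2}\to x^*$, and for all $t\ge1$,*

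$$
D_t\le D_1\cdot
\begin{cases}
\bigl(1-\frac{\mu\gamma}{2K}\bigr)^{t-1}&\text{if }\beta=0,\\[4pt]
\bigl[1+\rho\mu\gamma(t-1)\bigr]^{1-1/\beta}&\text{if }0<\beta<1,
\end{cases}
\qquad\text{where}\quad
\rho=\frac{\alpha\,(2D_1)^\alpha}{2K^{1+\alpha}}.
$$

*Remark 1.* This contains Theorem 1 of [2]. That result assumes $\gamma\le1/((1+\sqrt5)L)$ and $\gamma c^2\le\mu/(8L^2)$, which imply (5). Its conclusion is the bound above with $\rho$ replaced by the smaller constant

$$
\frac{\alpha}{\max\{2K^{1+\alpha}D_1^{-\alpha},\,2^\alpha\}}\le2^{-\alpha}\rho.
$$

*Remark 2.* Every estimate below is uniform over the step-sizes allowed by (5). The proof therefore also covers variable steps $\gamma_t$ satisfying (5). The first rate becomes $\prod_{\tau<t}(1-\mu\gamma_\tau/(2K))$, and $\gamma(t-1)$ becomes $\sum_{\tau<t}\gamma_\tau$ in the second.

### 4.3. Proof of Theorem 1

Since the assumptions are local, we first check that a step taken near $x^*$ lands near $x^*$.

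**Lemma 2.** *If $x\to x^*$ in $\mathcal X_h$ and $\operatorname{dist}(v,\mathbb R_+g(x^*))\to0$, then $P_x(-v)\to x^*$.*

*Proof.* The point $P_x(-v)$ minimizes the convex function $\phi(z)=D(z,x)+\langle v,z-x^*\rangle$ over $\mathcal X$. Fix $r\in(0,R]$. For $x\in\mathcal U$ and any $z\in\mathcal X$ with $\|z-x^*\|=r$, (4) and (VI) give

$$
\phi(z)\ge\tfrac12\bigl(r-\|x-x^*\|\bigr)^2-r\operatorname{dist}(v,\mathbb R_+g(x^*)).
$$

The right side tends to $r^2/2$, while $\phi(x^*)=D(x^*,x)\to0$ by (3). So eventually $\phi(z)>\phi(x^*)$ for all such $z$. By convexity, $\phi\le\phi(x^*)$ on the segment from $x^*$ to $P_x(-v)$. This segment must therefore have length less than $r$. ∎

Next comes the descent inequality. Let $d_t=\|x_t-x_{t-1/2}\|$, so that $d_1=0$.

**Proposition 1.** *If (5) holds and $x_t,x_{t+1/2},x_{t+1}\in\mathcal U$, then*

$$
D_{t+1}+\tfrac16d_{t+1}^2\le D_t+\tfrac19d_t^2-\tfrac{\mu\gamma}4\|x_t-x^*\|^2. \tag{6}
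$$

*Proof.* Write $y=x_{t+1/2}$, $s=\|y-x_t\|$ and $r=\|y-x^*\|$. Apply (2) to the first step of (BPM) with $x'=x_{t+1}$, and to the second with $x'=x^*$. In the sum, $D(x_{t+1},x_t)$ cancels, and (4) gives

$$
D_{t+1}+\tfrac12d_{t+1}^2+\tfrac12s^2\le D_t+\gamma S, \tag{7}
$$

where

$$
\begin{aligned}
S&=\langle g_t,x_{t+1}-y\rangle+\langle g(y),x^*-x_{t+1}\rangle\\
&=\langle g_t+c\,g(x^*)-g(y),\,x_{t+1}-y\rangle-\langle g(y)-g(x^*),\,y-x^*\rangle\\
&\qquad-\langle g(x^*),\,c\,x_{t+1}+(1-c)y-x^*\rangle.
\end{aligned}
$$

In the last expression, the third pairing is nonnegative by (VI), and the second is at least $\mu r^2$ by (SOS). For the first, note that $g_t+c\,g(x^*)$ is a convex combination of $g(x_t)$, $g(x_{t-1/2})$ and $g(x^*)$. By (LC), its distance to $g(y)$ is at most

$$
L\,[as+b(s+d_t)+cr]\le L\,(s+bd_t+cr).
$$

Using $\gamma L\le1/3$ and Young's inequality, we get

$$
\begin{aligned}
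\gamma S&\le\tfrac13s\,d_{t+1}+\gamma L(bd_t+cr)\,d_{t+1}-\mu\gamma r^2\\
&\le\bigl(\tfrac13s^2+\tfrac1{12}d_{t+1}^2\bigr)+\bigl(\gamma^2L^2(bd_t+cr)^2+\tfrac14d_{t+1}^2\bigr)-\mu\gamma r^2.
\end{aligned}
$$

Since $bc=0$, (5) gives $\gamma^2L^2(bd_t+cr)^2\le\frac19d_t^2+\frac{\mu\gamma}2r^2$. Substituting in (7),

$$
D_{t+1}+\tfrac16d_{t+1}^2\le D_t+\tfrac19d_t^2-\tfrac16s^2-\tfrac{\mu\gamma}2r^2.
$$

This implies (6), because $\frac16\ge\frac{\mu\gamma}2$ and $s^2+r^2\ge\frac12\|x_t-x^*\|^2$. ∎

*Proof of Theorem 1.* Set

$$
E_t=D_t+\tfrac16d_t^2,\qquad\eta=\tfrac{\mu\gamma}4(2/K)^{1+\alpha},\qquad\psi(u)=u-\eta u^{1+\alpha}.
$$

**Step 1: The recursion.** Apply Lemma 2 to the two steps of (BPM) in turn. Since $g$ is continuous, this gives a $\delta>0$, independent of $t$, such that $x_{t+1/2},x_{t+1}\in\mathcal U$ whenever $x_t$ and $x_{t-1/2}$ are within $\delta$ of $x^*$.

Choose $\varepsilon>0$ such that $4\sqrt\varepsilon\le\delta$ and $\psi'\ge2/3$ on $[0,\varepsilon]$. This is possible because $\psi'(0)=1$ if $\alpha>0$, while $\psi'\equiv1-\mu\gamma/(2K)\ge5/6$ if $\alpha=0$.

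We claim that $x_t\in\mathcal U$ and $E_t\le\varepsilon$ for all $t$. Since $E_1=D_1$, (3) gives this for $t=1$ when $x_1$ is close enough to $x^*$. Suppose that it holds at time $t$. Then $\|x_t-x^*\|\le\sqrt{2\varepsilon}$ and $d_t\le\sqrt{6\varepsilon}$, so $x_t$ and $x_{t-1/2}$ are within $\delta$ of $x^*$. Hence $x_{t+1/2},x_{t+1}\in\mathcal U$, and (6) applies. By (3), $\|x_t-x^*\|^2\ge(2D_t/K)^{1+\alpha}$, so

$$
E_{t+1}\le\psi(D_t)+\tfrac23(E_t-D_t)\le\psi(E_t)=E_t-\eta E_t^{1+\alpha}. \tag{8}
$$

In particular $E_{t+1}\le\varepsilon$. This proves the claim, and (8) holds for all $t$.

**Step 2: The rates.** If $\beta=0$, then (8) reads $E_{t+1}\le(1-\frac{\mu\gamma}{2K})E_t$. If $\beta>0$, then, as long as $E_{t+1}>0$, (8) and Bernoulli's inequality give

$$
E_{t+1}^{-\alpha}\ge E_t^{-\alpha}(1-\eta E_t^\alpha)^{-\alpha}\ge E_t^{-\alpha}+\alpha\eta.
$$

Thus $E_t\le E_1[1+\alpha\eta E_1^\alpha(t-1)]^{-1/\alpha}$, a bound that is trivial if $E_t=0$.

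The stated rates follow from $D_t\le E_t$, $E_1=D_1$, $\alpha\eta D_1^\alpha=\rho\mu\gamma$ and $-1/\alpha=1-1/\beta$. In both cases $E_t\to0$, so $x_t\to x^*$ and $d_t\to0$, whence $x_{t+1/2}\to x^*$. ∎

## 5. Sharp directions in linearly constrained problems

### 5.1. Linearly constrained problems

Now let $\mathcal X=\{x\in\mathbb R^n_+:Ax=\bar b\}$, and assume that $\mathcal X$ contains a *positive* point, that is, one with all coordinates positive. Let $h(x)=\sum_j\theta(x_j)$ on $\mathcal X$, where $\theta$ is continuous on $[0,\infty)$ and $\theta''>0$ on $(0,\infty)$. There are two regimes.

- *Non-steep:* $\theta'(0^+)$ is finite. Then $\theta'$ is continuous on $[0,\infty)$, and $\mathcal X_h=\mathcal X$.
- *Steep:* $\theta'(0^+)=-\infty$. Then $\mathcal X_h$ consists of the positive points of $\mathcal X$, since at any other point $h$ has slope $-\infty$ towards a positive one.

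We take $\nabla h(x)=(\theta'(x_j))_j$. This loses no generality. Any continuous selection has the same pairing with $\ker A$ at positive points, hence on all of $\mathcal X_h$, and so defines the same $D$ and $P$.

Let $\mathcal A=\{j:x_j^*=0\}$. Fix any Karush–Kuhn–Tucker multiplier for (VI), that is, a vector $\nu\ge0$ supported on $\mathcal A$ with $g(x^*)-\nu\in(\ker A)^\perp$. Then

$$
\langle g(x^*),w-x^*\rangle=\sum_{j\in\mathcal A}\nu_jw_j\quad\text{for all } w\in\mathcal X. \tag{9}
$$

The *sharp directions* are the elements of $\mathcal A_\sharp=\{j:\nu_j>0\}$. We assume that there is at least one, and put $\nu^*=\min_{j\in\mathcal A_\sharp}\nu_j$.

Let $\mathcal W$ be the finite set of vertices of the polytope $\mathcal Q=\{x\in\mathcal X:\|x-x^*\|_\infty\le1\}$, and define

$$
\kappa=\max\{w_i/w_j:\ w\in\mathcal W,\ w_i,w_j>0\},
\qquad
\nu_{\mathrm{eff}}=
\begin{cases}
\nu^*&\text{if }\mathcal A_\sharp=\mathcal A,\\
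\nu^*/(n\kappa)&\text{otherwise.}
\end{cases}
$$

The constant $n\kappa\ge1$ depends only on $\mathcal X$ and $x^*$.

### 5.2. Convergence rate analysis

**Theorem 2.** *In this setting, let the step-size and initialization be as in Theorem 1, and let $i\in\mathcal A_\sharp$.*

*(a) If $\theta'(0^+)>-\infty$, then $x_{i,t}=0$ for all large $t$.*

*(b) If $\theta'(u)\ge\log u-M$ for some $M$ and all small $u>0$, then $x_{i,t}\le\exp(-\gamma\nu_{\mathrm{eff}}t+o(t))$.*

*(c) If $\theta'(u)\ge-Mu^{-p}$ for some $M>0$, some $p\in(0,1)$ and all small $u>0$, then $x_{i,t}=\mathcal O\bigl((\gamma\nu_{\mathrm{eff}}t)^{-1/p}\bigr)$.*

*Remark 3.* This contains Theorem 2 of [2], with $n\kappa$ in the role of the constant $\varrho$ there. The bound given in [2] for case (b) is $\mathcal O(\exp(-\gamma\nu_{\mathrm{eff}}t/2))$. Example 2 attains the exponent in (b).

*Remark 4.* Condition (3) is automatic here. Each of the three hypotheses implies that of (c) for some $p$. Integrating it gives $D(x^*,x)=\mathcal O(\|x-x^*\|^{1-p})$, which is (3) with $\beta=(1+p)/2$.

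*Remark 5.* If $\mathcal A_\sharp=\mathcal A$ and $x^*$ is an extreme point of $\mathcal X$, the same rates hold for $\|x_t-x^*\|$. Indeed, the map $z\mapsto(z_j)_{j\in\mathcal A}$ is then injective on $\ker A$.

### 5.3. Proof of Theorem 2

The only geometric input is the following pigeonhole argument. Put $C=\kappa|\mathcal W|$.

**Lemma 3.** *If $x\in\mathcal Q$ and $x_i>0$, there is a vertex $w\in\mathcal W$ with $w_i>0$ such that*

*(i) $x-\lambda(w-x^*)\in\mathcal X$ for some $\lambda>0$;*

*(ii) $x_j\ge x_i/C$ whenever $w_j>0$.*

*Proof.* Write $x$ as a convex combination $\sum_{w\in\mathcal W}\lambda_ww$, and choose $w$ with $\lambda_ww_i\ge x_i/|\mathcal W|$. Replacing $w$ by $x^*$ in the combination gives (i) with $\lambda=\lambda_w$. If $w_j>0$, then $x_j\ge\lambda_ww_j\ge\lambda_ww_i/\kappa\ge x_i/C$, which is (ii). ∎

*Proof of Theorem 2.* By Theorem 1, $x_t\to x^*$ and $g(x_{t-1/2})\to g(x^*)$. In particular, $x_t\in\mathcal Q$ for large $t$. There is nothing to prove at times when $x_{i,t}=0$, so consider a large $t$ with $x_{i,t}>0$.

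Let $w$ be the vertex given by Lemma 3 for $x_t$, and set

$$
z=w-x^*\in\ker A,\qquad\sigma=\sum_{j\in\mathcal A}w_j\ge w_i>0.
$$

These quantities depend on $t$ but take finitely many values, so the error terms below are uniform in $w$. By (9),

$$
\langle g(x^*),z\rangle=\sum_{j\in\mathcal A}\nu_jw_j\ge\nu_{\mathrm{eff}}\,\sigma>0. \tag{10}
$$

Indeed, the sum is at least $\nu^*\sigma$ if $\mathcal A_\sharp=\mathcal A$, and it is always at least $\nu^*w_i\ge\nu^*\sigma/(n\kappa)$.

**Case 1: The non-steep regime.** By Lemma 3(i), we may take $x'=x_t-\lambda z$ in (1) for the step that produces $x_t$. Since $\nabla h$ is continuous at $x^*$, this gives

$$
0\ge\langle\nabla h(x_t)-\nabla h(x_{t-1})+\gamma g(x_{t-1/2}),\,z\rangle=\gamma\langle g(x^*),z\rangle+o(1).
$$

For large $t$ this contradicts (10). So $x_{i,t}=0$ eventually, which proves all three claims in this regime.

**Case 2: The steep regime.** Every iterate $x_\tau$ is positive, so both $z$ and $-z$ are feasible directions at $x_\tau$. Hence (1) gives

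$$
\langle\nabla h(x_\tau)-\nabla h(x_{\tau-1})+\gamma g(x_{\tau-1/2}),\,z\rangle=0\quad\text{for all }\tau\ge2.
$$

Summing over $\tau=2,\dots,t$ with $z$ fixed, and using $g(x_{\tau-1/2})\to g(x^*)$ and (10), we obtain

$$
\langle\nabla h(x_t),z\rangle=-\gamma t\,\langle g(x^*),z\rangle+o(t)\le-\gamma\nu_{\mathrm{eff}}\,\sigma t+o(t).
$$

We now bound the left side from below. For $j\notin\mathcal A$, the term $\theta'(x_{j,t})z_j$ is bounded, because $x_{j,t}\to x_j^*>0$. For $j\in\mathcal A$ we have $z_j=w_j\ge0$. Since $\theta'$ is increasing, Lemma 3(ii) gives

$$
\langle\nabla h(x_t),z\rangle\ge\sigma\,\theta'(x_{i,t}/C)-\mathcal O(1).
$$

Combining the two bounds and dividing by $\sigma$,

$$
\theta'(x_{i,t}/C)\le-\gamma\nu_{\mathrm{eff}}t+o(t). \tag{11}
$$

Under (b), the left side of (11) is at least $\log(x_{i,t}/C)-M$. Under (c), it is at least $-M(x_{i,t}/C)^{-p}$. Solving for $x_{i,t}$ gives the two rates. ∎

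## 6. Concluding remarks

The two proofs are almost independent: the second uses the first only to know that the base and leading iterates converge. Theorem 2 therefore holds for any constant step-size run of (BPM) in which $x_t$ and $x_{t+1/2}$ converge to a solution where $g$ is continuous, even if (SOS) fails there. Moreover, (11) holds for every steep kernel, so inverting $\theta'$ also gives a rate for kernels outside the three classes of Theorem 2.

## Appendix A. Auxiliary results

*Proof of Lemma 1.* Put $\xi=\nabla h(x)-v$. The point $x^+$ minimizes $h-\langle\xi,\cdot\rangle$, so $\xi\in\partial h(x^+)$ and $x^+\in\mathcal X_h$.

Let $x'\in\operatorname{ri}\mathcal X$ and $\lambda\in(0,1]$. The point $z_\lambda=x^++\lambda(x'-x^+)$ lies in $\operatorname{ri}\mathcal X$, where $h$ is subdifferentiable [11, Theorems 6.1 and 23.4]. Monotonicity of $\partial h$ gives

$$
\langle\nabla h(z_\lambda)-\xi,\,x'-x^+\rangle\ge0.
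$$

Letting $\lambda\to0$ proves (1) for $x'\in\operatorname{ri}\mathcal X$, and hence for all $x'\in\mathcal X$ by density. Finally, expanding the definition of $D$ gives

$$
D(x',x)-D(x',x^+)-D(x^+,x)=\langle\nabla h(x^+)-\nabla h(x),\,x'-x^+\rangle,
$$

so (1) and (2) are equivalent. ∎
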